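\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Cost of Sublattice Similarity in Wrapped Lattice Coding for Rate-Distortion-Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian recently coded two unit-circle samples with a wrapped lattice, a similar sublattice, and their latent-space Voronoi cells. We ask how far this design can be improved when the number of samples, the lattice, and the orientation of the sublattice are all free. General nested wrapped lattices approach the distortion-rate-perception function. Similar pairs do not. Their common-randomness rate must be $C=\frac12\ln m$ for an integer $m$, and for $m\ge2$ they stay bounded away from the limit at every communication rate $R>0$ at which the perception constraint is active. For fixed $m\ge2$ and codes whose two cells are also similar and centered, we find the loss in the coupling-certificate tradeoff, with its sharp constant, at both ends of the rate axis. As $R\to0$, the best perception coefficient is $\sinc^m(\pi/m)$ and is attained by weighing matrices. With half a bit of common randomness per sample, this costs a factor of about $1.92$ in communication rate. As $R\to\infty$, the relative excess distortion is an explicit multiple of $e^{-4R}$. For Euclidean Voronoi cells, we obtain the low-rate constant within four percent and the exact high-rate order.
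\end{abstract}

\section{Introduction}

In rate-distortion-perception (RDP) coding, the reconstruction must be close to the source both sample by sample and in distribution \cite{blau}. The uniform source on the unit circle is a standard test case for the role of common randomness \cite{theis,zhou,hussein}. Tian \cite{tian} took its study from scalar to vector quantization. His code quantizes the angles of two samples with a randomly selected coset of a coarse lattice, and restores the source distribution by sampling a cell of a finer lattice. The coarse lattice is a rotated and scaled copy of the fine one. He obtained the hexagonal gain $\kappa=5/(3\sqrt3)$ at high rate, observed that the rotation affects the feature-space distortion, and left open how to optimize the orientation and tighten the coupling.

Two developments have followed. Zou, Hussein, and Chen \cite{zou} evaluated the general formula of \cite{qu} for spherical sources, so the block-coding limit for the circle is now known. For the Gaussian source, nested lattices of the kind proposed in \cite{lei} were shown to attain the corresponding limit with any amount of common randomness \cite{cai,nested}. It is therefore natural to expect the design of \cite{tian} to become optimal as the number of samples grows. In Euclidean quantization, similarity looks harmless, because a scaled copy of a good cell is again good.

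We show that this expectation fails on the circle, and we measure the failure. Scaling is a symmetry of the latent space but not of the feature space. This has three consequences for similar pairs with a positive common-randomness rate and an active perception constraint.

First, the fine lattice contains an orthogonal frame of short vectors. This forces a gap to the limit at every positive rate, uniformly in the dimension and for any choice of cells, including the Wasserstein-optimal one. Without similarity the gap disappears (Theorem~\ref{thm:fixed}).

Second, at low communication rate the similarity matrix must be nearly integral. When the two cells are similar and centered, this identifies an asymptotically best orientation: a matrix with entries $0,\pm1$. It strictly improves on the aligned choice (Theorem~\ref{thm:low}).

Third, at high rate the ideal coarse and fine errors deviate from a Gaussian by different amounts. One centered cell shape cannot provide both. We compute the best compromise and show that no rotation improves on it (Theorem~\ref{thm:high}).

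We are not aware of an earlier converse that separates similar wrapped pairs from general block codes. The obstruction on the two-dimensional sphere in \cite{zou} is a one-shot effect and disappears under block coding. Our achievability proofs combine standard random-lattice averaging \cite{loeliger} with soft covering \cite{cuff}. Measuring a cell by the divergence of its noise from an ideal law is an idea of Zamir and Feder \cite{zamir}.

Section~\ref{sec:framework} describes the codes and the benchmark, and Section~\ref{sec:geometry} treats similar wrapped lattices. Section~\ref{sec:low} covers fixed and low rates, Section~\ref{sec:high} covers high rates, and Section~\ref{sec:conclusion} records what remains open. Three technical proofs are placed in the appendices.

\section{Wrapped Lattice Codes and the Block-Coding Limit}
\label{sec:framework}

\subsection{Codes and Coupling Certificates}
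\label{subsec:codes}

Rates are in nats per sample, $|\cdot|$ is the Euclidean norm, and $\sinc x=(\sin x)/x$. The source is $X=(e^{\ii\Theta_1},\dots,e^{\ii\Theta_n})$, where $\Theta$ is uniform on the cube $[-\pi,\pi]^n$. As in \cite{tian}, both the distortion and the perception measure $W_2^2$ use the cost $\|x\|^2=|x|^2/(2n)$ per real coordinate.

A lattice $\Lambda\subset\R^n$ is \emph{wrapped} if it contains $2\pi\Z^n$. Its rate is $r(\Lambda)=\frac1n\ln[\Lambda:2\pi\Z^n]$. A \emph{cell} of $\Lambda$ is a measurable set $V\subset[-\pi,\pi]^n$ whose $\Lambda$-translates tile $\R^n$ up to null sets. If $Z$ is uniform on $V$, then
\begin{equation}
\KL(Z\|\Theta)=n\,r(\Lambda).
\label{eq:cellrate}
\end{equation}
The coefficients of $V$ are $\Phi_j=\E e^{\ii Z_j}$. The cell is \emph{centered} if every $\Phi_j$ is real and nonnegative. The Euclidean Voronoi cell is centered: it lies in the cube, and it is convex and symmetric, so its marginals are even and unimodal.

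\paragraph{Rates:}
A \emph{wrapped lattice code} consists of wrapped lattices $\Lambda_c\subset\Lambda_f$ and cells $V_c,V_f$, with uniform points $Z^c,Z^f$ and coefficients $\Phi_j^c,\Phi_j^f$. The common randomness picks a uniform coset of $\Lambda_c$ in $\Lambda_f$. The encoder describes, modulo $2\pi\Z^n$, the point $\lambda$ of that coset with $\Theta\in\lambda+V_c$. The communication rate is $r(\Lambda_c)$, and the common-randomness rate is $r(\Lambda_f)-r(\Lambda_c)$.

\paragraph{Distortion Anchor and Certificate:}
The conditional mean is $X_{\rm mmse}=(\Phi_j^ce^{\ii\lambda_j})_j$. The decoder draws $Z^f$ privately and forms $X_{\rm p}=(e^{\ii(\lambda_j+Z_j^f)})_j$, which has the source law. Put
\[
A^2=\frac1n\sum_j|\Phi_j^c|^2,\qquad B^2=\frac1n\sum_j|\Phi_j^f|^2 .
\]
Then $\E\|X-X_{\rm mmse}\|^2=(1-A^2)/2$, and
\[
\overline P:=\E\|X_{\rm p}-X_{\rm mmse}\|^2=\frac{1+A^2}{2}-\frac1n\sum_j\re\bigl(\Phi_j^c\overline{\Phi_j^f}\bigr).
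\]
Interpolating between $X_{\rm mmse}$ and $X_{\rm p}$ meets a perception budget $P$ with distortion \cite[Sec.~2.2]{tian}
\begin{equation}
D_{\rm alg}(P)=\frac{1-A^2}{2}+\Bigl(\sqrt{\overline P}-\sqrt P\Bigr)_+^2 .
\end{equation}

Since $V_f$ is arbitrary, this model includes the exact Wasserstein anchor. Choose from each coset of $\Lambda_f$ a point $z$ of the cube that maximizes $\re\sum_j\overline{\Phi_j^c}e^{\ii z_j}$, breaking ties measurably. With this fine cell, every source point is coupled to a nearest atom of $X_{\rm mmse}$, so the coupling is optimal.

\subsection{The Block-Coding Limit}

For $r>0$, define $\gamma=\gamma(r)>0$ and $a(r)$ through the modified Bessel functions by
\[
a(r)=\frac{I_1(\gamma)}{I_0(\gamma)},\qquad r=\gamma\,a(r)-\ln I_0(\gamma).
\]
Thus $a(r)$ is the mean cosine of the von Mises density $e^{\gamma\cos z}/(2\pi I_0(\gamma))$, whose divergence from the uniform law is $r$. We have $a'(r)=1/\gamma$, and $a(r)\sim\sqrt r$ as $r\to0$. For $\alpha\in[0,1)$ and $\beta\in[0,1]$, let
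\[
\Pi(\alpha,\beta)=\frac{1+\alpha^2-2\alpha\beta}{2},\qquad
F(\alpha,\beta;P)=\frac{1-\alpha^2}{2}+\Bigl(\sqrt{\Pi(\alpha,\beta)}-\sqrt P\Bigr)_+^2 .
\]
Zou, Hussein, and Chen \cite{zou} proved that the least distortion of arbitrary block codes is, in our normalization,
\begin{equation}
D^*(R,C,P)=F\bigl(a(R),a(R+C);P\bigr).
\end{equation}
The perception constraint is \emph{active} if $P<P^*:=\Pi(a(R),a(R+C))$. With $\tau=\min\{1,\sqrt{P/\Pi}\}$, differentiation gives
\begin{equation}
\partial_\alpha F=-\tau\alpha-(1-\tau)\beta,\qquad \partial_\beta F=-(1-\tau)\alpha ,
\label{eq:derivatives}
\end{equation}
so $F$ is nonincreasing in both arguments.

The next bound is a form of the conditional-mean bound in \cite{zou}. We include its short proof.

\begin{lemma}
\label{lem:entropy}
If $Z$ takes values in the cube and $\KL(Z\|\Theta)\le nr$ with $r>0$, then $\frac1n\sum_j|\E e^{\ii Z_j}|^2\le a(r)^2$.
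\end{lemma}

\begin{proof}
Let $\Phi_j=\E e^{\ii Z_j}$ have root mean square $\alpha>0$. Apply the variational formula for divergence to the function $(\gamma/\alpha)\re\sum_j\overline{\Phi_j}e^{\ii z_j}$. This gives
\[
nr\ge n\gamma\alpha-\sum_j\ln I_0(\gamma|\Phi_j|/\alpha)\ge n\gamma\alpha-n\ln I_0(\gamma).
\]
The second step uses the concavity of $\ln I_0(\sqrt x)=\sum_k\ln(1+x/j_{0,k}^2)$, where the $j_{0,k}$ are the positive zeros of $J_0$. Hence $\alpha\le a(r)$.
\end{proof}

By \eqref{eq:cellrate} and Cauchy--Schwarz, every code with rates at most $(R,C)$ satisfies
\begin{equation}
A\le a(R),\qquad B\le a(R+C),\qquad D_{\rm alg}(P)\ge F(A,B;P)\ge D^* .
\label{eq:basic}
\end{equation}

We also use Marton's inequality \cite{marton}: if $Y$ has independent coordinates, then $Z$ and $Y$ can be coupled so that the expected fraction of differing coordinates is at most $\sqrt{\KL(Z\|Y)/n}$. For vectors in the cube, this coupling has
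\begin{equation}
\tfrac1n\E|Z-Y|^2\le4\pi^2\sqrt{\KL(Z\|Y)/n}.
\label{eq:marton}
\end{equation}

\section{Similar Wrapped Lattices in Arbitrary Dimension}
\label{sec:geometry}

\subsection{Three Classes of Codes}

A nested pair is \emph{similar with multiplier $m$} if $\Lambda_c=S\Lambda_f$ and $S^{\mathsf T}S=mI$. Both lattices lie in $2\pi\mathbb Q^n$, so $S$ and $m$ are rational. The index $m^{n/2}$ is an integer, and therefore $m$ is an integer; compare \cite{crs}. In every dimension, the common-randomness rate is thus restricted to
\begin{equation}
C=\tfrac12\ln m,\qquad m=1,2,3,\dots
\end{equation}

Fix $m\ge2$. We define three infima of $D_{\rm alg}(P)$. Each runs over all $n$, all $S$, and all similar pairs with multiplier $m$ and $r(\Lambda_c)\le R$.
\begin{itemize}
\item $D_{\rm pair}$ allows arbitrary cells.
\item $D_{\rm sim}$ requires centered cells with $V_c=SV_f$. We call these codes \emph{self-similar}.
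\item $D_{\rm vor}$ requires the Euclidean Voronoi cells. This is the design of \cite{tian} for any number of samples.
\end{itemize}
Voronoi cells of similar lattices are similar, so $D^*\le D_{\rm pair}\le D_{\rm sim}\le D_{\rm vor}$. Time sharing between different multipliers does not produce a similar pair and is not included.

\subsection{Near-Integrality of the Similarity}

Since $2\pi\Z^n\subset\Lambda_c\subset\Lambda_f$, every similar pair satisfies
\begin{equation}
2\pi S^{-1}\Z^n\subset\Lambda_f,\qquad 2\pi S\Z^n\subset\Lambda_c .
\label{eq:frames}
\end{equation}
If $r(\Lambda_c)=0$, the second inclusion makes $S$ an integer matrix. At any positive rate, the entries of $S$ may have exponentially large denominators. The following lemma, proved in Appendix~\ref{app:integral}, shows that integrality is nevertheless stable.

\begin{lemma}
\label{lem:integral}
There is a constant $K_m$, depending only on $m$, such that every similar wrapped pair with multiplier $m$ satisfies
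\[
\frac1n\sum_{k,j}\bigl|e^{2\pi\ii S_{kj}}-1\bigr|^2\le K_m\,r(\Lambda_c).
\]
\end{lemma}

\subsection{A Family of Orientations}

Call $x\in\mathbb Q^k$ \emph{admissible} if $\sum_lx_l^2=m$ and $\sum_l|x_l|\le m$. Starting from the $1\times1$ matrix $M_0=0$, define
\begin{equation}
M_l=\begin{pmatrix}M_{l-1}&x_lI\\x_lI&-M_{l-1}\end{pmatrix},\qquad
S_x=\begin{pmatrix}0&-M_k\\M_k&0\end{pmatrix}.
\label{eq:Sx}
\end{equation}
The recursion is a weighted form of Huang's signed hypercube matrix \cite{huang}. By induction, $M_k$ is symmetric and $M_k^2=mI$. Hence $S_x^{\mathsf T}S_x=mI$ and $S_x^2=-mI$. Each row and column of $S_x$ consists of the entries $x_1,\dots,x_k$, up to sign, and zeros.

Two choices will matter. For $x=(1,\dots,1)\in\Z^m$, the matrix $S_x$ has entries $0,\pm1$ and is a weighing matrix. For $x$ near $(\sqrt m,0,\dots,0)$, it is close to $\sqrt m$ times a signed permutation.

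For an even density $q$ on $[-\pi,\pi]$ with differential entropy $h(q)$, write
\[
r(q)=\ln2\pi-h(q),\qquad \hat q(\omega)=\int q(z)\cos(\omega z)\,dz .
\]
All our achievability results follow from the next proposition, which is proved in Appendix~\ref{app:random}.

\begin{proposition}
\label{prop:construct}
Let $R>0$ and $P\ge0$.
\begin{enumerate}
\item[(a)] For every $C\ge0$, there are wrapped lattice codes with rates at most $(R,C)$ and $D_{\rm alg}(P)\to D^*(R,C,P)$.
\item[(b)] Let $x$ be admissible with common denominator $d$. Let $q$ be an even density of bounded variation on $[-\pi/d,\pi/d]$ with $r(q)=R>\ln d$. If
\[
A_q=\hat q(1)>0\quad\text{and}\quad B_q=\prod_l\hat q(x_l/m)>0,
\]
then $D_{\rm sim}\le F(A_q,B_q;P)$.
\item[(c)] If in addition $d=1$ and $q(z)\propto e^{-tz^2}$ on $[-\pi,\pi]$ for some $t>0$, then $D_{\rm vor}\le F(A_q,B_q;P)$.
\end{enumerate}
The codes in (b) and (c) use a block-diagonal similarity with blocks $S_x$.
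\end{proposition}

\section{The Cost of Similarity at Fixed and Low Rates}
\label{sec:low}

\subsection{A Gap at Every Positive Rate}

\begin{theorem}
\label{thm:fixed}
Let $R>0$. For all $C\ge0$ and $P\ge0$, the infimum of $D_{\rm alg}(P)$ over wrapped lattice codes with rates at most $(R,C)$ is $D^*(R,C,P)$. In contrast, if $C=\frac12\ln m$ with an integer $m\ge2$, and $P<P^*$, then $D_{\rm pair}>D^*(R,C,P)$.
\end{theorem}

\begin{proof}
The first statement follows from \eqref{eq:basic} and Proposition~\ref{prop:construct}(a). For the second, we add a sparse lattice vector to $Z^f$. This gains much more entropy than it loses correlation.

Let $0<\epsilon<1/(2\pi^2)$. Let $\xi$ be independent of $Z^f$, with independent coordinates that equal $\pm1$ with probability $\epsilon/2$ each and $0$ otherwise. Put
\[
\rho=S^{-1}\xi\bmod\Z^n,\qquad Z'=Z^f+2\pi\rho\bmod2\pi\Z^n .
\]
By \eqref{eq:frames}, different values of $\rho$ move $V_f$ to disjoint subsets of the torus. Therefore
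\[
\KL(Z'\|\Theta)=n\,r(\Lambda_f)-H(\rho).
\]

A variable on a translate of $\Z$ with variance $v$ has entropy at most
\[
v\ln\frac1\epsilon+\sup_\mu\ln\sum_{k\in\Z}\epsilon^{(k-\mu)^2}\le v\ln\frac1\epsilon+3\epsilon .
\]
This is Gibbs' inequality, and the supremum occurs at $\mu=0$ by Poisson summation. Given $\rho$, each coordinate of $S^{-1}\xi$ is such a variable, and its expected conditional variance is at most $\epsilon/m$. Since $H(\xi)\ge n\epsilon\ln(1/\epsilon)$,
\[
\frac{H(\rho)}n=\frac{H(\xi)-H(\xi\mid\rho)}n\ge\eta:=\Bigl(1-\frac1m\Bigr)\epsilon\ln\frac1\epsilon-3\epsilon .
\]

On the other hand,
\[
|\E e^{\ii Z_j'}|=|\Phi_j^f|\prod_l\Bigl[1-\epsilon\bigl(1-\cos(2\pi(S^{-1})_{jl})\bigr)\Bigr]\ge|\Phi_j^f|\Bigl(1-\frac{2\pi^2\epsilon}m\Bigr).
\]
For small $\epsilon$, Lemma~\ref{lem:entropy} applied to $Z'$ now gives
\begin{equation}
B\le\frac{a(R+C-\eta)}{1-2\pi^2\epsilon/m}.
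\label{eq:pairbound}
\end{equation}
As $\epsilon\to0$, we have $\eta\to0$ and $\eta/\epsilon\to\infty$. Since $a'>0$, some $\epsilon$ depending only on $R$ and $m$ makes the right side smaller than $a(R+C)$. When $P<P^*$, \eqref{eq:derivatives} and \eqref{eq:basic} turn this into a positive gap in distortion.
\end{proof}

By the last observation of Section~\ref{subsec:codes}, this gap remains if the certificate is replaced by the exact Wasserstein anchor.

\subsection{The Low-Rate Constant and the Best Orientation}

Let $D_0(P)=\frac12+(\sqrt{1/2}-\sqrt P)_+^2$ be the distortion at zero communication rate, and put
\[
\beta_m=\sinc^m(\pi/m).
\]

\begin{theorem}
\label{thm:low}
Fix an integer $m\ge2$, let $C=\frac12\ln m$, and fix $0\le P<\frac12$. As $R\to0$,
\begin{align}
D_0(P)-D^*&\sim\bigl(1-\sqrt{2P}\bigr)\,a(C)\sqrt R,\label{eq:lowstar}\\
D_0(P)-D_{\rm sim}&\sim\bigl(1-\sqrt{2P}\bigr)\,\beta_m\sqrt R.\label{eq:lowsim}
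\end{align}
For Euclidean Voronoi cells,
\begin{equation}
\frac{\sqrt{90}}{\pi^2}-o(1)\le\frac{D_0(P)-D_{\rm vor}}{D_0(P)-D_{\rm sim}}\le1,
\qquad \frac{\sqrt{90}}{\pi^2}\approx0.961 .
\label{eq:lowvor}
\end{equation}
\end{theorem}

\begin{proof}
Uniformly in $\beta\in[0,1]$,
\begin{equation}
F(\alpha,\beta;P)=D_0(P)-\bigl(1-\sqrt{2P}\bigr)\alpha\beta+O(\alpha^2).
\label{eq:lowF}
\end{equation}
This gives \eqref{eq:lowstar}.

\paragraph{Converse:}
Consider a self-similar code, and let $S_j$ be the $j$th column of $S$. Since $S^{-1}=S^{\mathsf T}/m$, we have $\Phi_j^f=\E\exp(\ii S_j^{\mathsf T}Z^c/m)$. Replacing $Z^c$ by $\Theta$ gives
\[
u_j=\prod_k\sinc(\pi S_{kj}/m).
\]
By \eqref{eq:cellrate} and \eqref{eq:marton}, a suitable coupling yields
\begin{equation}
\frac1n\sum_j|\Phi_j^f-u_j|^2\le\frac{\E|Z^c-\Theta|^2}{mn}\le\frac{4\pi^2}m\sqrt R .
\label{eq:nearuniform}
\end{equation}

For $|s|\le\sqrt m<m$, put
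\[
g(s)=-\ln\sinc(\pi s/m)=\sum_{l\ge1}\frac{\zeta(2l)}l\Bigl(\frac sm\Bigr)^{2l}.
\]
The ratio $g(s)/s^2$ is smooth and increasing in $|s|$. Hence $g(s)\ge g(1)s^2$ for $|s|\ge1$. For $|s|\le1$ we have $g(s)\ge g(1)s^2-Ks^2(1-|s|)$, with $K$ depending only on $m$, and also $|s|(1-|s|)\le|e^{2\pi\ii s}-1|$. In both cases,
\[
g(s)\ge g(1)s^2-K|s|\,|e^{2\pi\ii s}-1| .
\]
Sum this over the entries of $S_j$ and apply Cauchy--Schwarz with $|S_j|^2=m$. Since $e^{-mg(1)}=\beta_m$ and $e^{-t}$ is $1$-Lipschitz for $t\ge0$,
\[
0<u_j\le\beta_m+K\sqrt m\Bigl(\sum_k|e^{2\pi\ii S_{kj}}-1|^2\Bigr)^{1/2}.
\]
Lemma~\ref{lem:integral} and \eqref{eq:nearuniform} now give
\begin{equation}
B\le\beta_m+O(R^{1/4}),
\end{equation}
with a constant that depends only on $m$. Together with \eqref{eq:basic} and \eqref{eq:lowF}, this proves the converse part of \eqref{eq:lowsim}.

\paragraph{Achievability:}
Take $x=(1,\dots,1)\in\Z^m$ in Proposition~\ref{prop:construct}(b), and let $q$ be the von Mises density with $r(q)=R$. Then $A_q=a(R)$. As $R\to0$, $q$ tends to the uniform density, so $B_q\to\beta_m$. This proves \eqref{eq:lowsim}.

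For part (c), take $q\propto e^{-tz^2}$ with $t\to0$. Since $\Var(\Theta_1^2)=4\pi^4/45$ and $\E[\Theta_1^2\cos\Theta_1]=-2$, we get $R\sim2\pi^4t^2/45$ and $A_q\sim2t$. Thus $A_q\sim\sqrt{90R}/\pi^2$ and $B_q\to\beta_m$, which proves \eqref{eq:lowvor}.
\end{proof}

To obtain a given small reduction in distortion, a self-similar code therefore needs $(a(C)/\beta_m)^2$ times the optimal communication rate. The first values, rounded, are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$m$&$C$ in bits&$\beta_m$&$a(C)$&rate factor\\
\midrule
2&0.500&0.405&0.562&1.92\\
3&0.792&0.566&0.686&1.47\\
4&1.000&0.657&0.753&1.31\\
\bottomrule
\end{tabular}
\end{center}
Orientation has a first-order effect here. For the aligned choice $S=\sqrt mI$, available when $m$ is a square, \eqref{eq:nearuniform} gives $B\to\sinc(\pi/\sqrt m)<\beta_m$. At $m=4$, this is $0.637$ in place of $0.657$.

\section{High-Rate Comparison with the Block-Coding Limit}
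\label{sec:high}

Let $\sigma^2=(2\pi/e)e^{-2R}$. This is the variance of a Gaussian with differential entropy $\ln2\pi-R$. To keep the perception constraint active, we let the budget be a fixed fraction of $P^*$.

\begin{theorem}
\label{thm:high}
Fix an integer $m\ge2$ and $\tau\in[0,1)$. Let $C=\frac12\ln m$, $P=\tau^2P^*$, and $w=(1-\tau)/m$. As $R\to\infty$,
\begin{align}
D_{\rm sim}-D^*&=\Bigl(1-\frac1m\Bigr)^2\frac w{1+w}\cdot\frac{\sigma^6}{48}+o(\sigma^6),\label{eq:highsim}\\
D_{\rm vor}-D^*&\le\Bigl(1+\frac w{m^2}\Bigr)\frac{\sigma^6}{48}+o(\sigma^6).\label{eq:highvor}
\end{align}
In particular, $D_{\rm sim}/D^*-1$ and $D_{\rm vor}/D^*-1$ both have exact order $e^{-4R}$.
\end{theorem}

The scalar distortion anchor is asymptotic to $(\pi^2/6)e^{-2R}$ \cite{tian}, and the optimal one is asymptotic to $\sigma^2/2$. Thus increasing the dimension improves the factor $\kappa$ to $6/(\pi e)$, and the theorem gives the order of the loss that no dimension can remove.

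\subsection{Expansion of the Benchmark}

The standard Bessel expansions \cite[Sec.~10.40]{dlmf} give
\begin{align*}
\ln I_0(\gamma)&=\gamma-\tfrac12\ln(2\pi\gamma)+\tfrac1{8\gamma}+\tfrac1{16\gamma^2}+O(\gamma^{-3}),\\
I_1(\gamma)/I_0(\gamma)&=1-\tfrac1{2\gamma}-\tfrac1{8\gamma^2}-\tfrac1{8\gamma^3}+O(\gamma^{-4}).
\end{align*}
For $\gamma=\gamma(R)$, it follows that
\[
\sigma^2=\tfrac1\gamma+\tfrac1{2\gamma^2}+\tfrac1{2\gamma^3}+O(\gamma^{-4}),\qquad
\ln a(R)=-\tfrac1{2\gamma}-\tfrac1{4\gamma^2}-\tfrac{11}{48\gamma^3}+O(\gamma^{-4}).
\]
Put $s_1=\sigma$ and $s_2=\sigma/\sqrt m$. Let $(\gamma_1,a_1)$ and $(\gamma_2,a_2)$ be the values of $(\gamma,a)$ at $R$ and $R+C$. Then
\begin{equation}
\gamma_is_i^2=1+\frac{s_i^2}2+O(\sigma^4),\qquad
\ln a_i=-\frac{s_i^2}2+\frac{s_i^6}{48}+O(\sigma^8).
\label{eq:expansions}
\end{equation}
Hence $P^*\sim\sigma^2/(2m)$, and $D^*$ has order $\sigma^2$. Changing the arguments of $\Pi$ by $O(\sigma^6)$ changes $P/\Pi$ by $o(1)$. So \eqref{eq:derivatives} gives
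\begin{equation}
F(\alpha,\beta;P)-D^*=(a_1-\alpha)+(1-\tau)(a_2-\beta)+o(\sigma^6)
\label{eq:linear}
\end{equation}
whenever $a_1-\alpha$ and $a_2-\beta$ are $O(\sigma^6)$.

\subsection{Converse for Every Orientation}

All estimates in this subsection are uniform in the dimension and the code. We call a quantity \emph{negligible} if it is $O(\sigma^k)$ for every $k$.

Let $T=\ln(1/\sigma)$. For $i=1,2$, define a cost $c_i$ and a probability density $p_i$ by
\[
c_i(z)=\begin{cases}1-\cos z,&|z|\le s_iT,\\ \frac14(1-\cos z),&s_iT<|z|\le\pi,\end{cases}
\qquad p_i(y)\propto e^{-\gamma_ic_i(s_iy)}\quad(|y|\le\pi/s_i).
\]
Thus $p_i$ is a standardized von Mises density with heavier tails. The heavier tails allow for a code that sacrifices a few coordinates entirely.

For small $\sigma$ we have $\gamma_is_i^2\ge1$. Since $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$,
\begin{equation}
\gamma_ic_i(s_iy)\ge y^2/20 .
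\label{eq:tail}
\end{equation}
The region $|y|>T$ therefore has negligible mass, both for $p_i$ and for the standardized von Mises law. In particular, the normalizer of $p_i$ differs negligibly from $2\pi e^{-\gamma_i}I_0(\gamma_i)/s_i$, which tends to $\sqrt{2\pi}$. Define
\[
\delta_1=\tfrac1n\KL\bigl(Z^c/s_1\,\|\,p_1^{\otimes n}\bigr),\qquad
\delta_2=\tfrac1n\KL\bigl(Z^f/s_2\,\|\,p_2^{\otimes n}\bigr).
\]

\begin{lemma}
\label{lem:stability}
For a code with centered cells and rates at most $(R,C)$, up to negligible terms,
\[
a_1-A\ge(1-o(1))s_1^2\delta_1,\qquad a_2-B\ge(1-o(1))s_2^2\delta_2 .
\]
\end{lemma}

\begin{proof}
The two statements have the same proof. We treat the first, drop the indices, and omit negligible terms. From $h(Z)/n\ge\ln2\pi-R$, the value of the normalizer, and $R=\gamma a-\ln I_0(\gamma)$, we obtain
\begin{equation}
\delta\le\gamma\Bigl(\frac1n\sum_j\E c(Z_j)-v\Bigr),\qquad v=1-a .
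\label{eq:gibbs}
\end{equation}

Write $1-\Phi_j=\E(1-\cos Z_j)=v_j'+v_j''$, where $v_j'$ is the contribution of $|Z_j|\le sT$. Then $\E c(Z_j)=v_j'+v_j''/4$. Centering gives $v_j''\le1$, so
\[
(a-\Phi_j)^2=(v_j''+v_j'-v)^2\le\tfrac43v_j''+4(v_j'-v)^2 .
\]
Once $a\ge8/9$, it follows that
\[
\frac{a^2-\Phi_j^2}{2a}=(a-\Phi_j)-\frac{(a-\Phi_j)^2}{2a}\ge\E c(Z_j)-v-3(v_j'-v)^2 .
\]

The integrand defining $v_j'$ lies in $[0,(sT)^2/2]$, and its mean under the reference law differs negligibly from $v$. Pinsker's inequality gives $(v_j'-v)^2\le(sT)^4\KL(Z_j/s\,\|\,p)$. These marginal divergences sum to at most $n\delta$. Averaging over $j$ and using \eqref{eq:gibbs},
\[
a-A\ge\frac{a^2-A^2}{2a}\ge\Bigl(\frac1\gamma-3(sT)^4\Bigr)\delta=(1-o(1))s^2\delta.\qedhere
\]
\end{proof}

The next lemma is the main step. It says that, to leading order, no rotation brings the two product laws closer together than the identity does. Its proof is in Appendix~\ref{app:overlap}.

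\begin{lemma}
\label{lem:overlap}
Fix $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$. Uniformly in $n$ and in the orthogonal matrix $Q$,
\[
\frac1n\ln\int p_1^{\otimes n}(y)^{\theta_1}\,p_2^{\otimes n}(Qy)^{\theta_2}\,dy
\le-\frac{\theta_1\theta_2(s_1^2-s_2^2)^2}{48}+o(\sigma^4).
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in \eqref{eq:highsim}]
Consider a self-similar code. We may assume $D_{\rm alg}(P)-D^*\le\sigma^6$. By \eqref{eq:basic}, the monotonicity of $F$, and \eqref{eq:linear}, both $a_1-A$ and $a_2-B$ are then $O(\sigma^6)$. Lemma~\ref{lem:stability} and \eqref{eq:linear} give
\[
D_{\rm alg}(P)-D^*\ge(1-o(1))\,\sigma^2(\delta_1+w\delta_2)-o(\sigma^6).
\]
Because $V_c=SV_f$, the vector $Z^f/s_2$ has the law of $QZ^c/s_1$, where $Q=\sqrt mS^{-1}$ is orthogonal. By Jensen's inequality, $n(\theta_1\delta_1+\theta_2\delta_2)$ is at least minus the logarithm of the integral in Lemma~\ref{lem:overlap}. Taking $\theta_1=1/(1+w)$ and $\theta_2=w/(1+w)$ gives
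\[
\delta_1+w\delta_2\ge\frac w{1+w}\Bigl(1-\frac1m\Bigr)^2\frac{\sigma^4}{48}-o(\sigma^4).\qedhere
\]
\end{proof}

\subsection{Matching Construction}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:high}]
Fix an admissible $x$ with common denominator $d$, and put $\chi=\sum_lx_l^4/m^2$. Let $\varphi$ be the standard normal density, and let $\mathrm{He}_4(y)=y^4-6y^2+3$.

For $0\le\epsilon\le\sigma^2$, let $Y$ have density $\varphi\cdot(1+\epsilon\,\mathrm{He}_4/24)$. This is positive for small $\sigma$, since $\mathrm{He}_4\ge-6$. The variable $Y$ has variance $1$ and characteristic function $e^{-t^2/2}(1+\epsilon t^4/24)$. Since $\int\varphi\,\mathrm{He}_4^2=24$,
\[
h(Y)=\tfrac12\ln(2\pi e)-\KL(Y\|\varphi)=\tfrac12\ln(2\pi e)-\epsilon^2/48+O(\epsilon^3).
\]

Let $q$ be the density of $\sigma'Y$ conditioned on $|\sigma'Y|\le\pi/d$. The conditioning has a negligible effect, so by continuity we can arrange $r(q)=R$ with $\sigma'=\sigma(1+\epsilon^2/48+O(\sigma^6))$. For bounded $\omega$,
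\[
\ln\hat q(\omega)=-\frac{\sigma^2\omega^2}2-\frac{\epsilon^2\sigma^2\omega^2}{48}+\frac{\epsilon\sigma^4\omega^4}{24}+O(\sigma^8).
\]
Comparison with \eqref{eq:expansions} gives, up to $O(\sigma^8)$,
\[
a_1-A_q=\frac{s_1^2}{48}(\epsilon-s_1^2)^2,\qquad
a_2-B_q=\frac{s_2^2}{48}\bigl[(\epsilon-s_2^2)^2+2(1-\chi)\epsilon s_2^2\bigr].
\]
By \eqref{eq:linear},
\begin{equation}
F(A_q,B_q;P)-D^*=\frac{\sigma^2}{48}\Bigl[(\epsilon-s_1^2)^2+w(\epsilon-s_2^2)^2+2w(1-\chi)\epsilon s_2^2\Bigr]+o(\sigma^6).
\label{eq:excess}
\end{equation}

With $\epsilon=0$ and $x=(1,\dots,1)$, the density $q$ is a truncated Gaussian. Proposition~\ref{prop:construct}(c) then gives \eqref{eq:highvor}.

For \eqref{eq:highsim}, take $\epsilon=(s_1^2+ws_2^2)/(1+w)$. The first two terms in the bracket sum to $w(s_1^2-s_2^2)^2/(1+w)$. Choose a rational $x_1$ just below $\sqrt m$, and use Lagrange's theorem to write $m-x_1^2$ as a sum of four rational squares. The resulting $x\in\mathbb Q^5$ is admissible, and $\chi\to1$ as $x_1\to\sqrt m$. Apply Proposition~\ref{prop:construct}(b), let $R\to\infty$, and then let $x_1\to\sqrt m$.
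\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the unit-circle source, wrapping and nesting cost nothing in the limit of many samples. Similarity has a cost whenever both rates are positive and the perception constraint is active. For self-similar codes with a fixed multiplier, we found this cost with its sharp constant at low and high rates. The orientations that achieve the two constants are opposite in character. Weighing matrices spread each coordinate as widely as integrality permits, while the high-rate construction mixes coordinates as little as possible.

For Euclidean Voronoi cells, our results bracket the constants but do not determine them. At high rate, the remaining question is whether Voronoi noise can have a small positive excess kurtosis at nearly the minimum cost in entropy. The exact loss at intermediate rates, the value of $D_{\rm pair}$, and efficient constructions also remain open.

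\begin{appendices}

\section{Proof of Lemma~\ref{lem:integral}}
\label{app:integral}

Let $\Delta$ be the matrix with entries $\Delta_{kj}=e^{2\pi\ii S_{kj}}-1$. The entries of $\Delta-2\pi\ii S$ have modulus at most $2\pi^2S_{kj}^2$, so its absolute row and column sums are at most $2\pi^2m$. By the Schur test,
\[
\|\Delta\|_{\rm op}\le2\pi\sqrt m+2\pi^2m\le3\pi^2m .
\]

Let $\xi$ have independent Bernoulli$(\epsilon)$ coordinates, with $\epsilon=1/(8\pi^2m)$. Define
\[
Y_k=e^{2\pi\ii(S\xi)_k}=\prod_l(1+\xi_l\Delta_{kl}).
\]
By \eqref{eq:frames}, $Y$ takes at most $[\Lambda_c:2\pi\Z^n]$ values. The $\xi_j$ are independent, so
\begin{equation}
n\,r(\Lambda_c)\ge H(Y)\ge\sum_jI(\xi_j;Y).
\label{eq:information}
\end{equation}

Fix $j$, and let $b=\E[Y\mid\xi_j=1]-\E[Y\mid\xi_j=0]$. Then $b_k=\Delta_{kj}\prod_{l\ne j}(1+\epsilon\Delta_{kl})$. Moreover,
\[
|1+\epsilon\Delta_{kl}|^2=1-\epsilon(1-\epsilon)|\Delta_{kl}|^2\ge1-4\pi^2\epsilon S_{kl}^2 .
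\]
The product of these factors over $l\ne j$ is at least $1-4\pi^2\epsilon m=\frac12$. Hence $|b|^2\ge\frac12\sum_k|\Delta_{kj}|^2$.

We detect $\xi_j$ with the statistic $f=\re\sum_k\overline{b_k}Y_k$, for which $\Cov(\xi_j,f)=\epsilon(1-\epsilon)|b|^2$. Let $f_l$ be the change in $f$ when $\xi_l$ is switched from $0$ to $1$. It does not depend on $\xi_l$, and on the event $\xi_l=0$ it equals $\re\sum_k\overline{b_k}Y_k\Delta_{kl}$. The Efron--Stein inequality \cite{blm} and $|Y_k|=1$ give
\[
\Var f\le\epsilon(1-\epsilon)\sum_l\E f_l^2
\le\epsilon\,\E\sum_l\Bigl|\sum_k\overline{b_k}Y_k\Delta_{kl}\Bigr|^2
\le\epsilon\|\Delta\|_{\rm op}^2|b|^2 .
\]
If $b\ne0$, the Pinsker and Cauchy--Schwarz inequalities yield
\[
I(\xi_j;Y)\ge2\Var\bigl(\E[\xi_j\mid Y]\bigr)\ge\frac{2\Cov(\xi_j,f)^2}{\Var f}
\ge\frac{\epsilon(1-\epsilon)^2}{(3\pi^2m)^2}\sum_k|\Delta_{kj}|^2 .
\]
The resulting bound is trivial if $b=0$. Summing over $j$ and using \eqref{eq:information} proves the lemma. \qed

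\section{Random Wrapped Lattices}
\label{app:random}

We first prove a soft-covering statement and then deduce Proposition~\ref{prop:construct}.

\paragraph{Setting:}
Fix an integer $d\ge1$, an even density $q$ of bounded variation on $[-\pi/d,\pi/d]$, and a number $r>r(q)$. Along a sequence $n\to\infty$, let $L\subset(2\pi/d)\Z^n$ be a wrapped lattice, and let $p\in[n^2,2n^2]$ be prime. Note that $r(L)\le\ln d\le r(q)$.

Suppose that the group $\mathcal G=p^{-1}L/L$ is a vector space over a field $\mathbb F$ of size $p$ or $p^2$. Let $\mathcal H$ be the $\mathbb F$-span of $k$ independent uniform elements of $\mathcal G$, where
\[
n(r-r(L))-o(n)\le k\ln|\mathbb F|\le n(r-r(L)).
\]
Let $\Lambda$ be the preimage of $\mathcal H$ in $\R^n$. Then $r(\Lambda)\le r$.

\paragraph{Soft Covering:}
Let $g$ be the density of $q^{\otimes n}$ modulo $L$, relative to the uniform probability on $\R^n/L$. A superscript $\mathcal H$ or $\mathcal G$ denotes averaging over translations by that group. We claim that
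\begin{equation}
\E\|g^{\mathcal H}-1\|_1\to0 .
\label{eq:soft}
\end{equation}

Up to a null set, the support of $q^{\otimes n}$ injects into $\R^n/L$, and there $g=\vol(L)\,q^{\otimes n}$. Let $\delta=(r-r(q))/2$. By the law of large numbers, $g=g_1+g_2$ with
\[
0\le g_1\le\min\{g,\,e^{n(r-r(L)-\delta)}\},\qquad\|g_2\|_1\to0 .
\]
A nontrivial character of $\mathcal G$ has the form $v\mapsto e^{2\pi\ii\operatorname{Tr}\ell(v)/p}$ for a nonzero $\mathbb F$-linear functional $\ell$. It is trivial on $\mathcal H$ exactly when $\ell$ vanishes on all generators, which has probability $|\mathbb F|^{-k}$. Parseval's identity gives
\[
\E\|g_1^{\mathcal H}-g_1^{\mathcal G}\|_2^2\le|\mathbb F|^{-k}\|g_1\|_2^2\le e^{-n\delta+o(n)} .
\]
Next, $g^{\mathcal G}$ has mean $1$ and is periodic under $(2\pi/p)\Z^n$. Since $q$ has bounded variation,
\[
\|g^{\mathcal G}-1\|_1\le\sup_{u\in[-\pi/p,\pi/p]^n}\|g(\cdot+u)-g\|_1=O(n/p).
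\]
Averaging does not increase $\|g_2\|_1$, so \eqref{eq:soft} follows.

\paragraph{Choice of the Cell:}
Fix lattices with $\|g^{\mathcal H}-1\|_1\to0$, and note that $g^{\mathcal H}(z)=\vol(\Lambda)\sum_{\lambda\in\Lambda}q^{\otimes n}(z+\lambda)$. Put $\nu=q^{\otimes n}/g^{\mathcal H}$ where $g^{\mathcal H}>0$. Where $g^{\mathcal H}=0$, let $\nu$ equal the uniform density of the Voronoi cell. Then $\nu$ is an even density on the cube, and
\[
\sum_{\lambda\in\Lambda}\nu(z+\lambda)=\frac1{\vol(\Lambda)},\qquad
\|\nu-q^{\otimes n}\|_1=\|g^{\mathcal H}-1\|_1\to0 .
\]
Thus $\nu$ is the error density of a randomized choice of representative in each coset of $\Lambda$.

The Dvoretzky--Wald--Wolfowitz theorem \cite{dww} states that, on an atomless probability space, a randomized choice among finitely many actions can be replaced by a measurable deterministic choice that preserves finitely many prescribed expectations. We always include the indicator of the cube among them. Hence, for any finite list of bounded measurable functions, $\Lambda$ has a cell on which their averages equal their integrals against $\nu$.

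\paragraph{Proof of (a):}
Take $L=2\pi\Z^n$ and $\mathbb F=\mathbb F_p$. Generate $\Lambda_c$ with $\lfloor nR/\ln p\rfloor$ random elements, and add $\lfloor nC/\ln p\rfloor$ more to obtain $\Lambda_f$. The rates are at most $(R,C)$.

Fix $\epsilon\in(0,R)$, and use the von Mises densities of rates $R-\epsilon$ and $R+C-\epsilon$. By \eqref{eq:soft}, some sequence of realizations works for both lattices. The resulting cells have $\Phi_j^c\to a(R-\epsilon)$ and $\Phi_j^f\to a(R+C-\epsilon)$, uniformly in $j$. Now let $\epsilon\to0$.

\paragraph{Proof of (b):}
Mixing $q$ with a small amount of the uniform density on $[-\pi/d,\pi/d]$ lowers $r(q)$, because $R>\ln d$. By continuity of $F$, we may therefore assume $r(q)<R$ and take $r=R$.

By Dirichlet's theorem, there are infinitely many primes $p\equiv-1\pmod{4m}$. For each of them, $-m$ is a quadratic nonresidue. Let $n$ be the largest multiple of the order of $S_x$ with $n^2\le p$, and let $S$ be block diagonal with blocks $S_x$. Put $L=2\pi(\Z^n+S\Z^n)$.

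Since $S^2=-mI$, we have $SL\subset L$. So $\mathcal G$ is a vector space over the field $\mathbb F=\mathbb F_p[t]/(t^2+m)$, with $t$ acting as $S$. The random lattice $\Lambda_c=\Lambda$ then satisfies $S\Lambda_c\subset\Lambda_c$. Hence $\Lambda_f=S^{-1}\Lambda_c$ contains it.

Choose $V_c$ to preserve the integrals of $e^{\ii z_j}$ and $e^{\ii(S^{-1}z)_j}$ for all $j$, and put $V_f=S^{-1}V_c$. This set lies in the cube because $\sum_l|x_l|\le m$. All coefficients are real because $\nu$ is even, and they converge uniformly in $j$ to $A_q$ and $B_q$. For large $n$, both cells are therefore centered, and $D_{\rm alg}(P)\to F(A_q,B_q;P)$.

\paragraph{Proof of (c):}
Construct the lattices as in (b), using $q'\propto e^{-t'z^2}$ with $0<t'<t$, so that $r(q')<R$. Let $Z$ be uniform on the Voronoi cell of $\Lambda_c$. The Voronoi rule picks a shortest vector in each coset, so
\[
\frac1n\E|Z|^2\le\frac1n\int|z|^2\nu(z)\,dz=\Var q'+o(1).
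\]
Therefore
\[
\frac1n\KL(Z\|q^{\otimes n})=r(\Lambda_c)-R+t\Bigl(\frac{\E|Z|^2}n-\Var q\Bigr)\le t(\Var q'-\Var q)+o(1).
\]
Let $n\to\infty$ and then $t'\to t$. By \eqref{eq:marton}, $Z$ can be coupled to $Y\sim q^{\otimes n}$ with $\frac1n\E|Z-Y|^2\to0$. The same then holds for $S^{-1}Z$ and $S^{-1}Y$. Hence the Voronoi coefficients converge to $A_q$ and $B_q$ in mean square over $j$, and $D_{\rm alg}(P)\to F(A_q,B_q;P)$. \qed

\section{Proof of Lemma~\ref{lem:overlap}}
\label{app:overlap}

We compare both laws with a standard Gaussian vector $G$, which is rotation invariant. H\"older's inequality handles the central parts of the densities. The tails are treated as low-rank changes of the covariance.

\paragraph{Central Part:}
Put $g_i=\ln(p_i/\varphi)$ on $[-T,T]$ and $g_i=0$ elsewhere. Then $\E e^{g_i(G_1)}-1$ is negligible. By \eqref{eq:expansions}, for $|y|\le T$,
\[
\frac{y^2}2-\gamma_i(1-\cos s_iy)=\frac{s_i^2}{24}(y^4-6y^2)+O(\sigma^4T^6).
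\]
The normalization fixes the additive constant, so $g_i=s_i^2\mathrm{He}_4/24+O(\sigma^4T^8)$ on $[-T,T]$. In particular,
\[
\sup|g_i|=O(\sigma^2T^4),\qquad\E g_i(G_1)^2=\frac{s_i^4}{24}+o(\sigma^4).
\]
Expand $\E e^{tg_i(G_1)}$ to second order. The case $t=1$ shows that $\E g_i=-\frac12\E g_i^2+o(\sigma^4)$. For each fixed $t$, it follows that $\ln\E e^{tg_i(G_1)}=(t^2-t)s_i^4/48+o(\sigma^4)$.

The function $b\mapsto\E e^{tg_i(G_1+b)}$ equals $1+\varphi*(e^{tg_i}-1)$. It is even, it is uniformly $1+o(1)$, and its first two derivatives are uniformly $o(1)$. Hence, uniformly in $b\in\R$,
\begin{equation}
\ln\E e^{tg_i(G_1+b)}\le\frac{(t^2-t)s_i^4}{48}+o(\sigma^4)+o(1)\,b^2 .
\label{eq:shift}
\end{equation}

Define
\[
\Psi(y)=\theta_1\sum_jg_1(y_j)+\theta_2\sum_jg_2((Qy)_j),\qquad
t_i=\frac{\theta_1s_1^2+\theta_2s_2^2}{s_i^2}.
\]
The numbers $t_i$ do not depend on $\sigma$, and $\theta_1/t_1+\theta_2/t_2=1$. Apply H\"older's inequality with exponents $t_i/\theta_i$. Both $G$ and $QG$ have independent standard normal coordinates, so \eqref{eq:shift} gives, for all $b\in\R^n$,
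\begin{equation}
\E e^{\Psi(G+b)}\le\exp\bigl(nc_0+o(1)|b|^2\bigr),
\label{eq:holder}
\end{equation}
where
\[
c_0=\sum_{i=1}^2\frac{\theta_i(t_i-1)s_i^4}{48}+o(\sigma^4)
=-\frac{\theta_1\theta_2(s_1^2-s_2^2)^2}{48}+o(\sigma^4).
\]

\paragraph{Tails:}
For $|y|>T$, \eqref{eq:tail} gives
\[
p_i(y)/\varphi(y)\le2e^{9y^2/20}\le2e^{-T^2/40}e^{19y^2/40}.
\]
Thus there is a negligible $\eta$ such that, for all $y\in\R$ and $i=1,2$,
\[
\bigl(p_i(y)/\varphi(y)\bigr)^{\theta_i}\le e^{\theta_ig_i(y)}\bigl(1+\eta e^{19\theta_iy^2/40}\bigr).
\]
Multiply these bounds over the coordinates and expand. The integral in the lemma is at most
\begin{equation}
\sum_{J_1,J_2\subset\{1,\dots,n\}}\eta^{k}\,\E\exp\Bigl(\Psi(G)+\tfrac12G^{\mathsf T}MG\Bigr),
\label{eq:patterns}
\end{equation}
where
\[
k=|J_1|+|J_2|,\qquad M=\tfrac{19}{20}\bigl(\theta_1E_{J_1}+\theta_2Q^{\mathsf T}E_{J_2}Q\bigr),
\]
and $E_J$ is the projection onto the coordinates in $J$.

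The matrix $M$ has rank at most $k$ and eigenvalues in $[0,\frac{19}{20}]$. Let $N$ be a centered Gaussian vector, independent of $G$, with covariance $(I-M)^{-1}-I$. This covariance has rank at most $k$ and eigenvalues at most $19$. The expectation in \eqref{eq:patterns} equals
\[
\det(I-M)^{-1/2}\,\E e^{\Psi(G+N)} .
\]
The determinant factor is at most $20^{k/2}\le5^k$. Conditioning on $N$ and using \eqref{eq:holder}, the second factor is at most $e^{nc_0}\,\E e^{o(1)|N|^2}\le2^ke^{nc_0}$ for small $\sigma$. Therefore \eqref{eq:patterns} is at most $e^{nc_0}(1+10\eta)^{2n}$. Since $\eta$ is negligible, the lemma follows. \qed

\end{appendices}

\end{document}
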